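# Local Fast Rerouting with Near-Optimal Link Load in Complete Networks: A Patient Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local failover rules usually hand a packet to its destination as soon as an intact direct link is available. This paper asks what that habit costs. We consider a complete network of $n$ nodes in which all nodes send to one destination and an adversary fails $\varphi$ links. Deterministic rules were believed to require link load $\Omega(\sqrt{\varphi})$ here, and the best randomized bound we know of for linearly many failures is $O(\sqrt{\log n})$.

We show that nodes do much better if they may decline their direct link. Deterministic rules that match the destination and the in-port keep the link load at most 2, which is optimal, for $\varphi\le n/2-1$. If they also match the parity of the hop count, the link load stays within an additive 16 of the offline optimum for $\varphi\le n-2$. Rules that match only source and destination achieve link load 2 for $\varphi\le\sqrt{n-1}/28$, which refutes the square-root lower bound in the model for which it was stated. The price is paid in node load and route length. With a shared random permutation, and an oblivious adversary that fails at most $\alpha n$ links for a constant $\alpha<1$, both are $O(\log n)$ and the link load is constant, with high probability.

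## I. Introduction

Fast rerouting lets a switch react to a link failure without waiting for the control plane. Its rules are installed in advance and can depend only on the state of its own links. When many links fail, flows are therefore rerouted without coordination, and they may pile up on a few surviving links.

The standard benchmark for this effect is all-to-one traffic in a complete network. Borokhovich and Schmid [2] argued that, against any deterministic rules, $\varphi$ failures suffice to create link load $\sqrt{\varphi}$. Bankhamer, Elsässer and Schmid [1] turned to randomization to get past this bound. Their best protocol, *Shared-Permutations*, achieves load $O(\sqrt{\log n})$ with high probability under linearly many failures.

The three protocols of [1] begin with the same instruction, and so do those analyzed in [2]: if the link to the destination is intact, use it. We call such a protocol *eager*, and any other protocol *patient*. This paper asks whether patience can lower the link load. It can, essentially down to the load of a central controller that knows all failures. A packet that visits a node without leaving through it learns something about the failures. It can use this to avoid the links that other flows will take.

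### A. Model in a Nutshell

The network is a complete graph on $n$ nodes. Every node other than a destination $d$ sends one flow to $d$, and an adversary fails $\varphi$ links. A node forwards a packet according to its own failed links, the packet's destination, and a little further information, such as the in-port or the source. Nodes keep no state. Our objective is the maximum *link load*, where every traversal of a link counts, in either direction.

### B. The Deterministic Lower Bound Revisited

The bound in [2, Theorem 2] concerns rules that match source and destination and depend arbitrarily on the incident failures. Its proof first treats each source separately and fails the last link of its route $\sqrt{\varphi}$ times in a row. By counting, some node $w$ occurs as the last node before $d$ for $\sqrt{\varphi}$ sources, each under its own set of at most $\sqrt{\varphi}$ failures. The adversary then fails the union of these sets.

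The last step presumes that a flow does not react to the failures intended for other flows. This is true for eager protocols: before reaching $w$, the flow visits only nodes whose links to $d$ are already in its own set. A patient flow may visit other nodes, notice the additional failures, and leave elsewhere.

Theorem 5 shows that the gap cannot be repaired. The claim that $\varphi$ failures force link load $\Omega(\sqrt{\varphi})$ is false for general source-based rules. It remains true for eager ones. The $\Omega(\sqrt{\varphi})$ bound on *node* load noted in [1] is also unaffected, as is the $\Omega(\varphi)$ bound of [2] for purely destination-based rules.

### C. Our Results

We present three deterministic protocols. Their guarantees hold for every failure set of the stated size, so the adversary may know all rules.

The first, *Parking*, matches the destination and the in-port. For $\varphi\le n/2-1$ it has link load at most 2, and rerouted flows take at most $4\varphi$ hops (Theorem 1). The load is optimal, the number of failures is within one of the most for which load 2 is possible, and the route length is optimal up to a constant factor. A variant handles all-to-all traffic under at most $(n-1)/6$ failures and adds at most two traversals to each direction of a link (Theorem 2).

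The second, *Sweep*, also matches the parity of the hop count. It tolerates $n-2$ failures, the most that cannot disconnect the network. For every such failure set, its link load exceeds the offline optimum by at most 16 (Theorem 3). Its routes can be long, so we also run it inside small random blocks. Against an oblivious adversary with at most $\alpha n$ failures, for any constant $\alpha<1$, this gives constant link load and $O(\log n)$ hops with high probability (Theorem 4). That improves the $O(\sqrt{\log n})$ link load of *Shared-Permutations* under the same assumptions and with the same asymptotic hop bound.

The third, *Ruler*, matches only source and destination and uses simple paths. It has link load at most 2 for $\varphi\le\sqrt{n-1}/28$ (Theorem 5).

We do not improve the node load. Our bounds for it are $2\varphi+1$ in Theorem 1 and $O(\log n)$ in Theorem 4, whereas *Shared-Permutations* achieves $O(\sqrt{\log n})$.

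### D. Further Related Work

Block designs were used in [3] to construct deterministic protocols that aim to meet the square-root bound, and they were combined with arborescences in [4]. The randomized approach of [1] was extended to Clos networks in [5]. That paper also proves an $\Omega(\log n/\log\log n)$ lower bound for purely destination-based rules drawn independently at the nodes. We know of no earlier protocol with constant link load under linearly many adversarial failures.

In-port matching is standard in work on connectivity alone [6]–[8]. In particular, Chiesa et al. [6] show that it suffices to survive $n-2$ failures in a complete graph. They also study rules that pass a packet to the next intact port in a fixed order, and we use rules of this kind. Detours that return to an earlier node are usually regarded as waste [9]. In our first two protocols they are what keeps the flows apart.

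Several of our ingredients are known. If only links to $d$ fail, *Parking* pairs the affected nodes with intact ones as opening brackets are paired with closing brackets. Its name refers to the related occupancy problem of Konheim and Weiss [10]. The shared random permutation is taken from [1]. Sets with distinct differences already appear in the deterministic protocol of [2], where they stop the adversary from reusing failures. We use them so that a flow can inspect its competitors.

## II. Model

Let $G=(V,E)$ be a complete undirected graph with $n$ nodes. A set $\mathcal F$ of $\varphi$ links fails and stays failed. As in [1], we say that $v$ can *reach* $u$ if $u\ne v$ and the direct link $(v,u)$ is intact. A rule at $v$ depends on the failed links at $v$, on the packet's destination, and on one of the following:

- **In-port:** the neighbor from which the packet arrived, or the fact that it starts at $v$.
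- **In-port and hop parity:** additionally, whether the packet has made an even or an odd number of hops.
- **Source:** the packet's source, but neither its in-port nor its hop count. This is the model of [2].

Headers are not modified, apart from the usual counting of hops. All packets of a flow take the same route, which may visit a node several times. The *load* of a link is the total number of traversals by all flows in both directions. The load of a node other than the destination is the total number of visits. Except in Theorem 2 and Corollary 1, each node of $V\setminus\{d\}$ sends one flow to $d$.

**Definition 1** (following [1]). Links incident to $d$ are *destination links*, and all others are *inner links*. A node $v\ne d$ is *good* if $(v,d)$ is intact and *bad* otherwise. The number of good nodes is $g$.

Let $\mathrm{OPT}(\mathcal F)$ be the smallest maximum link load of any routing chosen with full knowledge of $\mathcal F$. All flows end on one of $g$ links, so

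$$\mathrm{OPT}(\mathcal F)\ \ge\ \lceil (n-1)/g\rceil. \tag{1}$$

Moreover, any deterministic protocol that tolerates $\varphi$ failures can be forced to use $\varphi+1$ hops. To do so, follow a packet and fail the destination links of the first $\varphi$ distinct nodes it visits.

## III. Reaching Load Two by Parking

We place the nodes other than $d$ on a circle. A rerouted flow holds a *candidate*, the node through which it hopes to leave. It inspects the nodes between its source and its candidate one at a time. A good node sends it back to the candidate. A bad node pushes it to a later candidate, which makes room for that node's own flow. If nothing is left to inspect and the candidate is good, the flow *parks* there and is delivered.

We state the rules in a form that also covers other traffic. The nodes on the circle are labeled by $\mathbb Z_m$, and $M=\lfloor (m-1)/2\rfloor$. Each node $v$ knows an integer $w_v\ge0$ and *launches* at most $w_v$ flows, with distinct numbers in $\{1,\dots,w_v\}$. It is *free* if $w_v=0$. Node $v$ forms two lists:

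- $a_1,a_2,\dots$ are the nodes among $v+1,\dots,v+M$ that it can reach, in this order;
- $b_1,\dots,b_\ell$ are the nodes among $v-M,\dots,v-1$ that it can reach, in this order.

The lists are disjoint because $2M<m$. If a rule asks for a list entry that does not exist, the packet is dropped. Lemma 2 shows that this does not happen within our failure bounds.

> **Fig. 1.** The *Parking* protocol at node $v$.
>
> 1. Send the flow with launch number $i$ to $a_i$.
> 2. Send a packet from $b_i$, $i<\ell$, to $b_{i+1}$.
> 3. Park a packet from $b_\ell$ if $v$ is free. Otherwise send it to $a_{w_v+1}$.
> 4. Return a packet from $a_i$ to $a_i$ if $v$ is free. Otherwise send it to $a_{i+w_v+1}$.
>
> A parked packet is sent directly to its destination.

For all-to-one traffic the circle is $V\setminus\{d\}$. A bad node has $w_v=1$ and launches its own flow. A good node is free and sends its own flow directly to $d$.

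**Theorem 1.** *If $\varphi\le n/2-1$ links fail, then Parking delivers all flows with link load at most 2. Every rerouted flow takes at most $4\varphi$ hops, and every node other than $d$ has load at most $2\varphi+1$.*

For example, if only the destination links of nodes 1 and 2 fail, their flows take the routes

$$2\to3\to d\qquad\text{and}\qquad 1\to2\to4\to3\to4\to d .$$

Node 3 turns the second flow away although its link to $d$ is intact.

The link load in Theorem 1 equals $\mathrm{OPT}(\mathcal F)$. It is 1 if no destination link fails, and otherwise (1) gives $\mathrm{OPT}(\mathcal F)\ge2$. By (1), load 2 is impossible once more than $(n-1)/2$ destination links fail. The protocol does not need to know $\varphi$, and a node stores only the circular order of its ports.

For all-to-all traffic, we put all $n$ nodes on the circle and let $w_v$ be the number of failed links at $v$. A flow uses its direct link if that link is intact. The flow from $v$ to the $i$-th other node that $v$ cannot reach gets launch number $i$. A packet that meets its destination on the way stays there.

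**Theorem 2.** *Suppose that each ordered pair of nodes has at most one flow, and that $\varphi\le(n-1)/6$ links fail. Then this variant of Parking delivers all flows. Besides its direct flow, each direction of a link is traversed at most twice, and every rerouted flow takes at most $12\varphi$ hops.*

### A. Analysis

We first bound the load, which needs no assumption on the failures. We then show that every flow parks.

*a) Keeping Flows Apart.*

**Lemma 1.** *Under rules 1–4, each direction of a link is traversed at most once in total. Each node parks at most one flow.*

*Proof.* Call the launch numbers and in-ports of a node its inputs. Rules 1–4 send distinct inputs to distinct out-ports.

Suppose that hop $i$ of flow $x$ and hop $j$ of flow $y$ use the same directed link, where $(x,i)\ne(y,j)$ and $i$ is as small as possible. Both hops result from the same input. If this input is a launch number, then $x=y$ and $i=j=1$, a contradiction. Otherwise hops $i-1$ and $j-1$ use the same directed link, contradicting the choice of $i$.

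Finally, a flow parked at $v$ arrives over the directed link $(b_\ell,v)$, so there is at most one such flow. ∎

*b) Bounding the Gap.* Let $f$ be the number of failed links between nodes of the circle, and put $W=f+\sum_v w_v$.

**Lemma 2.** *If $W\le M$, then every launched flow parks after fewer than $4W$ hops. Until then, it uses only links whose endpoints are at distance at most $W$ on the circle.*

*Proof.* Fix a flow launched at $s$, and write the nodes as integers $s,s+1,\dots$, to be read modulo $m$. We divide the route into steps $v=s,s+1,\dots$ and maintain the following invariant.

> After step $v$, the packet is at a candidate $r_v>v$. It arrived there from a node $u$ with $r_v-M\le u\le v$, and $r_v$ can reach none of $u+1,\dots,v$.

Step $s$ is the launch. For $v>s$, put $r=r_{v-1}\ge v$ and distinguish three cases.

1. *$r=v$.* By the invariant, the packet came from the last node of the $b$-list of $v$. If $v$ is free, the flow parks and the process ends. Otherwise $v$ sends it to $r_v$, the $(w_v+1)$-st node after $r$ that $v$ can reach.
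2. *$r>v$ and $(r,v)$ has failed.* The packet does not move, and $r_v=r$.
3. *$r>v$ and $(r,v)$ is intact.* By the invariant, rule 2 sends the packet from $r$ to $v$. If $v$ is free, the packet returns to $r_v=r$. Otherwise $v$ sends it to $r_v$, the $(w_v+1)$-st node after $r$ that $v$ can reach.

Each case preserves the invariant, provided the requested entry of the $a$-list exists. To verify that it does, extend the $a$-list of each $v$ by fictitious entries $v+M+1,v+M+2,\dots$. We show that none is ever requested.

Let $c_v=r_v-v$ be the gap, and let $f_v$ be the number of failed links from $v$ to $v+1,\dots,v+M$. Then $c_s\le w_s+f_s$. For $v>s$, the three cases give

$$c_v=c_{v-1}-1\quad\text{if $v$ is free},\qquad c_v\le c_{v-1}+w_v+f_v\quad\text{otherwise}.$$

Since $2M<m$, each failed link is counted by at most one of its endpoints. Let $z_v$ be the number of free nodes among $s,\dots,v$. As long as $v<s+m$ and the flow has not parked, we get

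$$1\ \le\ c_v\ \le\ \sum_{x=s}^{v}(w_x+f_x)-z_v\ \le\ W-z_v. \tag{2}$$

Thus $c_v\le W\le M$. No fictitious entry is requested, and all links used have length at most $W$.

Inequality (2) also gives $z_v\le W-1$. At most $W$ nodes are not free, so $v-s+1\le 2W-1\le m-2$. Hence the flow parks before leaving the range $v<s+m$, after at most $2W-1$ completed steps. Each step takes at most two hops. ∎

*c) From Parking to Load.*

*Proof of Theorem 1.* Here $m=n-1$ and $W=\varphi\le\lfloor n/2\rfloor-1=M$. By Lemma 2, each rerouted flow parks at a good node and reaches $d$ within $4\varphi$ hops. By Lemma 1, an inner link is used at most once in each direction. A destination link carries its node's own flow and at most one parked flow. A node is entered over at most $2\varphi$ links, at most once over each, and it starts one flow. ∎

*Proof of Theorem 2.* Here $m=n$ and $W=3\varphi\le M$. By Lemma 2, a rerouted flow that does not meet its destination earlier parks after fewer than $12\varphi$ hops. A free node has no failed links, so it can deliver the flow in one more hop. By Lemma 1, a directed link is used at most once under rules 1–4, and at most once to deliver the flow parked at its tail. ∎

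## IV. Tolerating More Failures by Sweeping

*Parking* uses one half of a node's ports to inspect and the other half to be inspected, which limits it to about $n/2$ failures. In the *Sweep* protocol, the hop parity tells these two roles apart, so every port can serve both.

The protocol runs on a set $U\subseteq V\setminus\{d\}$ whose nodes are numbered $1,\dots,b$. It uses only links inside $U$ and links from $U$ to $d$. A rerouted flow has a *home*, initially its source, from which it visits the nodes of $U$ in cyclic order. Each good node moves it to a higher home. A flow is delivered when it cannot be moved far enough up.

> **Fig. 2.** The *Sweep* protocol at node $v\in U$. A packet that does not start at $v$ arrives from $u$.
>
> 1. If the packet starts at $v$, send it to $d$ if $v$ is good. Otherwise send it to the smallest reachable node of $U$.
> 2. Otherwise, if its hop count is even, send it to the next reachable node of $U$ after $u$ in cyclic order, which may be $u$ itself.
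> 3. If its hop count is odd and $v$ is bad, return it to $u$.
> 4. If its hop count is odd and $v$ is good, send it to the fourth reachable node of $U$ above $u$. If fewer than four such nodes exist, send it to $d$.

**Theorem 3.** *If at most $n-2$ links fail, then Sweep on $U=V\setminus\{d\}$ delivers all flows within $O(n^2/g)$ hops, with link load at most*

$$\left\lceil\frac{n-1}{g}\right\rceil+16\ \le\ \mathrm{OPT}(\mathcal F)+16 .$$

The link load is thus constant for $\varphi\le\alpha n$ with constant $\alpha<1$. However, a route can have linear length even after a single failure. Randomization removes this drawback.

Put $\delta=(1-\alpha)/2$ and $b_0=\lceil 24\ln n/\delta\rceil$. Draw one uniformly random permutation of $V\setminus\{d\}$, shared by all nodes. Cut it at fixed positions into *blocks* with sizes between $b_0$ and $2b_0$, and run *Sweep* on each block. As in [1], the adversary is now *oblivious*: it knows the protocol and $d$, but not the permutation.

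**Theorem 4.** *Let $0<\alpha<1$ be constant, and let an oblivious adversary fail at most $\alpha n$ links. With probability $1-O(n^{-2})$, Sweep on random blocks delivers all flows with link load $O(1/(1-\alpha))$, node load $O(\log n)$ and $O(\log n)$ hops.*

*Shared-Permutations* does not match the in-port, but it rewrites a header field of $O(\log\log n)$ bits. Theorem 4 holds in that model too: the sender of each hop writes its number within the block and the hop parity into the field.

In a leaf-spine network, where every leaf is linked to every spine, a node's layer determines its role, so the parity is not needed.

**Corollary 1.** *Consider a leaf-spine network with $k$ spines in which $\ell$ leaves each send one flow to a further leaf $d$. There are deterministic rules, matching only destination and in-port, that deliver all flows under any set $\mathcal F$ of at most $k-1$ failures with link load at most $\mathrm{OPT}(\mathcal F)+3$.*

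### A. Analysis

A *sweep* consists of $b$ steps, one for each node $v=1,\dots,b$ in this order, and sweeps are repeated. Between steps, a rerouted flow is at its home with an even hop count. In the step of $v$, a flow with home $r$ behaves as follows.

- If $r=v$ or $(r,v)$ has failed, it *idles*.
- Otherwise, if $v$ is bad, it travels to $v$ and back.
- Otherwise it *moves*. It travels to $v$, and from there by rule 4 to its new home or to $d$.

Rules 1 and 2 send a packet to the node of the next step in which it does not idle, so this describes the actual route. The steps serve only for counting. Since the rules are static, packets need not be synchronized.

*a) The Cost of One Sweep.*

**Lemma 3.** *In one sweep, the rerouted flows traverse each direction of an inner link at most twice and each destination link at most four times.*

*Proof.* We claim that undelivered flows have distinct homes between steps. This holds initially. The step of a bad node changes no home. In the step of a good node $v$, the homes that $v$ cannot reach, including $v$ itself, stay fixed. The homes that $v$ can reach are shifted by four places in the ordered list of nodes reachable from $v$. This proves the claim.

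The step of $v$ uses only links at $v$. By the claim, each inner link at $v$ is used at most once toward $v$ and at most once away from $v$. Only flows whose homes are among the last four nodes of the list are delivered. An inner link is used only in the steps of its two endpoints. ∎

*b) Counting Sweeps.*

**Lemma 4.** *Suppose that $U$ contains $g_U\ge1$ good nodes and $f_U$ failed inner links, and that every bad node of $U$ can reach a good node of $U$. Then all flows from $U$ are delivered within*

$$K=\left\lceil\frac{\lceil b/4\rceil+g_U+2f_U}{g_U}\right\rceil$$

*sweeps. The link load is at most $4K+1$, the node load is at most $2bK+1$, and every flow takes at most $2bK$ hops.*

*Proof.* Fix a rerouted flow. Each of its homes can reach a good node. For the first home this is assumed, and to any later home the flow was sent by a good node. So the flow moves at the latest in the $b$-th step that it spends at a given home. Homes only increase. Hence the flow is eventually delivered, and for each pair $(r,v)$ it starts at most one step of $v$ with home $r$.

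Now count the steps of good nodes up to and including delivery. In each of them, the flow moves or idles. Every move but the last raises the home by at least four, so there are at most $\lfloor (b-1)/4\rfloor+1=\lceil b/4\rceil$ moves. The flow idles at most $g_U$ times because $r=v$, and at most $2f_U$ times because $(r,v)$ has failed. Each sweep contains $g_U$ steps of good nodes, so $K$ sweeps suffice.

The load bounds follow from Lemma 3 after adding each node's own flow. Each step takes at most two hops. ∎

*Proof of Theorem 3.* Here $b=n-1$ and $g_U=g$. From $(b-g)+f_U\le b-1$ we get $f_U\le g-1$. So $g\ge1$, and every bad node can reach a good node. The numerator in Lemma 4 is less than $b/4+3g$, which gives $K\le\lceil b/(4g)\rceil+3$. Since $4\lceil x/4\rceil\le\lceil x\rceil+3$ for all $x$, the link load is at most $4K+1\le\lceil b/g\rceil+16$. The hop count is at most $2bK=O(n^2/g)$, and (1) completes the proof. ∎

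*Proof of Corollary 1.* Call a spine good if it can reach $d$. Let $g$ be the number of good spines, and $f$ the number of failed links not incident to $d$. Then $f\le g-1$, so every leaf can reach a good spine, and $\mathrm{OPT}(\mathcal F)\ge\lceil\ell/g\rceil$.

Source leaves apply rules 1 and 2 to the ordered set of spines. Spines apply rules 3 and 4 to the ordered set of source leaves, shifting by two places instead of four. Homes are now leaves, and a sweep has one step per spine. As in Lemma 3, homes stay distinct. Each link is used in only one step of a sweep, and at most twice in that step.

As in Lemma 4, a flow moves at most $\lceil\ell/2\rceil$ times. It idles at most $f$ times, since each failed link corresponds to one pair of a home and a spine. So $\lceil\ell/(2g)\rceil+1$ sweeps suffice, and the load is at most $\lceil\ell/g\rceil+3$. ∎

*c) Accounting for Random Blocks.*

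*Proof of Theorem 4.* Fix $\mathcal F$ and let $n$ be large. There are at least $n-1-\varphi\ge\delta n$ good nodes, and every bad node can reach at least that many of them. We exclude three events.

*Some block $U$ has fewer than $\delta|U|/2$ good nodes.* The number of good nodes in a fixed block is hypergeometric with mean $\mu\ge\delta|U|$. The Chernoff bound $\Pr[X\le\mu/2]\le e^{-\mu/8}$ also holds for sampling without replacement [11]. It gives probability at most $n^{-3}$ per block.

*Some bad node $v$ can reach no good node of its block.* Given the position of $v$, the rest of its block is a uniformly random subset of $V\setminus\{v,d\}$ of a fixed size between $b_0-1$ and $2b_0$. The probability is therefore at most $(1-\delta)^{b_0-1}\le n^{-3}$ per node.

*Some block $U$ contains more than $6|U|$ failed inner links.* In the graph of failed inner links, orient each edge toward the endpoint of larger degree, breaking ties arbitrarily. A node of out-degree $k$ has $k$ neighbors of degree at least $k$. Hence $k^2\le2\varphi$, and all out-degrees are at most $\sqrt{2n}$. The event requires some node to have seven out-neighbors in its own block. For a fixed node, this has probability at most

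$$\left(\sqrt{2n}\cdot\frac{2b_0}{n-2}\right)^{7}=O(n^{-3}).$$

By a union bound, with probability $1-O(n^{-2})$ none of the events occurs. Lemma 4 then applies to every block, with $g_U\ge\delta b/2$ and $f_U\le6b$, so $K\le26/\delta+2$. Different blocks use disjoint sets of links and share no node but $d$. Since $b\le2b_0=O(\log n)$, the theorem follows. ∎

## V. Giving Up the In-Port

We now turn to the model of [2]. A node sees only the source and destination of a packet, so a flow must not visit a node twice. The *Ruler* protocol lets each rerouted flow make a series of attempts on disjoint sets of nodes. In each attempt, the flow visits all sources that have priority for the intended destination link. It abandons the attempt if it meets a node with any failed link.

Label $V\setminus\{d\}$ by $\mathbb Z_m$, where $m=n-1$. Put $t=\lfloor\sqrt m/28\rfloor$, and assume $t\ge1$, since otherwise there are no failures to tolerate. Let $J=2t$ and $k=5t+1$. We need elements $\rho_0,\dots,\rho_k\in\mathbb Z_m$ with the following property:

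$$\text{the differences }\rho_i-\rho_j,\ i\ne j,\text{ are nonzero and pairwise distinct.}\tag{3}$$

We use the construction of Erdős and Turán [12]. By Bertrand's postulate there is a prime $q$ with $5t+2\le q\le14t$. Let $\rho_i=2qi+(i^2\bmod q)$. If $\rho_i-\rho_j=\rho_{i'}-\rho_{j'}$ as integers, with $i\neq j$, then $i-j=i'-j'$, because the remainders contribute less than $2q$ in absolute value. Reducing modulo $q$ gives $i+j\equiv i'+j'$, and hence $(i,j)=(i',j')$. The $\rho_i$ are distinct and lie in $[0,2q^2)$, and $4q^2\le784t^2\le m$. So (3) holds modulo $m$.

For a source $s$, *position* $(j,i)$ is the node $s+\rho_i-\rho_j$. The source itself is position $(0,0)$. *Attempt* $j$, for $1\le j\le J$, consists of

- the *entries* $(j,i)$ with $J<i\le k$, and
- the *checkpoints* $(j,i)$ with $0\le i<j$.

We use no other positions. By (3), they are distinct nodes, so a node $v$ can read its position off $v-s$. Conversely, $v$ and its position determine $s$.

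A node other than $d$ is *dirty* if it has a failed link, and *clean* otherwise. A dirty node $v$ at position $(j,i)$ sends the packet to a reachable entry $\mu_v(j,i)$ of attempt $j+1$. Lemma 5 specifies this choice, which depends only on the failed links at $v$.

> **Fig. 3.** The *Ruler* protocol at node $v$, which has position $(j,i)$ for the packet's source $s$. The first applicable rule is used.
>
> 1. If $v=s$ and $v$ is good, send the packet to $d$.
> 2. If $v$ is dirty, send it to $\mu_v(j,i)$.
> 3. If $i>J$, send it to position $(j,j-1)$.
> 4. If $i>0$, send it to position $(j,i-1)$.
> 5. Send it to $d$.

**Theorem 5.** *If $\varphi\le\sqrt{n-1}/28$ links fail, then Ruler delivers all flows along simple paths with link load at most 2. Every rerouted flow takes $O(\varphi^2)$ hops.*

For $5\le\varphi\le\sqrt{n-1}/28$, this contradicts the lower bound discussed in Section I-B.

### A. Analysis

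We treat the links leaving dirty nodes and those leaving clean nodes separately.

*a) Leaving a Dirty Node.*

**Lemma 5.** *If at most $t$ links at $v$ have failed, then the nodes $\mu_v(j,i)$ can be chosen pairwise distinct for all positions $(j,i)$ with $j<J$.*

*Proof.* If $v$ has position $(j,i)$, then entry $(j+1,i')$ for the same source is the node

$$y=v+(\rho_{i'}-\rho_i)+(\rho_j-\rho_{j+1}).$$

Form a bipartite graph that joins position $(j,i)$ to each such $y$ for which $J<i'\le k$, $i'\ne i$, and $v$ can reach $y$. The entries are distinct from one another and from $v$. So every position has degree at least $(k-J)-1-t=J$.

For fixed $y$ and $j$, the displayed equation determines $\rho_{i'}-\rho_i$. By (3), it has at most one solution with $i'\ne i$. There are $J$ values of $j$, so every node $y$ has degree at most $J$. Any set of positions therefore has at least as many neighbors as elements. By Hall's theorem, some matching covers all positions. ∎

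*b) Leaving a Clean Node.*

**Lemma 6.** *Each link leaving a clean node $v$ is taken by at most one rerouted flow.*

*Proof.* Suppose that the flow of a bad source $s$ leaves $v$ toward $y$, and that $v$ has position $(j,i)$. We show that $v$, $y$ and $\mathcal F$ determine $(j,i)$, and hence $s$.

If $y=d$, then $i=0$. Otherwise $y-v=\rho_{i'}-\rho_i$, where $(j,i')$ is the position of $y$, and (3) determines $i$ and $i'$. If $i>J$, then rule 3 was used and $j=i'+1$.

In the remaining case, $v$ is a checkpoint. Put $z=v-\rho_i$. The checkpoints of this attempt are the nodes $z+\rho_h$ for $h<j$, and $s=z+\rho_j$. Dirty nodes send rerouted flows only to entries. So the flow came through all checkpoints $z+\rho_h$ with $i<h<j$, and these are clean. The source is dirty. Thus $j$ is the smallest index above $i$ for which $z+\rho_j$ is dirty, and this determines $j$. ∎

*c) From Attempts to Load.*

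*Proof of Theorem 5.* Consider a bad source $s$. One of the failures is $(s,d)$, so at most $2\varphi-2$ other nodes are dirty. An attempt is abandoned only at a dirty node, and different attempts use different nodes. Hence the flow is delivered in one of its first $2\varphi-1<J$ attempts.

Every link it uses is intact, because clean nodes have no failed links and $\mu_v$ selects only reachable nodes. Within an attempt the index $i$ decreases, so the route is simple. Attempt $j$ visits at most $j+1$ nodes, which gives $O(\varphi^2)$ hops.

By Lemmas 5 and 6, each directed link carries at most one rerouted flow. An inner link therefore has load at most 2. A destination link carries at most its node's own flow and one rerouted flow. ∎

## VI. Conclusion and Future Work

For all-to-one traffic in a complete network, the square-root barrier on link load comes from eager delivery. Patient deterministic rules match the offline optimum for up to $n/2-1$ failures using the in-port. They come within an additive constant of it for up to $n-2$ failures using the hop parity as well. Our results are analytical, and we have not evaluated the protocols experimentally.

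We do not know whether the in-port alone achieves load $O(\mathrm{OPT})$ for $n/2\le\varphi\le n-2$. For source-based rules, the best link load is open once $\varphi$ is much larger than $\sqrt n$. It is also open whether a deterministic protocol can combine constant link load with node load $O(\sqrt{\varphi})$, and whether Corollary 1 extends to Clos networks with more layers.
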